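\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hP}{\widehat P}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{When Does Learned Termination Help?\\ Deliberation Costs and Sample Complexity with a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Jing showed that a termination rule trained on return alone is either vacuous or an obstacle to exploration, and asked whether a deliberation cost can be shown to help. We show that it can. We consider a given library of $K$ options, horizon $H$, returns in $[0,1]$, and a tabular critic fitted to $n$ draws from every state--option pair. First, in a finite-horizon MDP with independent data at each step, suppose some optimal policy changes option at most $k$ times on average, with $1\le k\le H$. A suitable cost per switch then gives expected loss at most $\sqrt{k\ln(eKH/k)/(2(n-1))}$, whatever the number of states. This rate is minimax optimal, and its leading constant is exact as $k/H$ and the loss tend to zero. Second, every learner that ignores option identity across states, including return-maximising termination, loses order $\min\{1,\sqrt{H\ln K/n}\}$ on an instance where one option is optimal everywhere. There it needs order $H\ln K$ draws to reach a small fixed loss, and the deliberation cost needs order $\ln(KH)$. Third, in discounted MDPs where no state--option pair with a random outcome is executed more than $R$ times on average, the loss is $\widetilde O(\sqrt{kR/n}+H/n)$, and the first term is necessary when $kR\le H$.
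\end{abstract}

\section{Introduction}

An option is a policy together with a rule for when to stop following it \citep{sutton1999}. Option-critic learns that rule from the return \citep{bacon2017}, and the learned rule tends to stop at every step. The usual remedy is a deliberation cost, a fixed charge for each switch \citep{harb2018}. It is motivated by bounded rationality and is known to lengthen options. Whether it makes the agent earn more of the original reward is a separate question.

\citet{liu2026} made that question pressing. They proved that return-maximising termination coincides with always terminating when it shares its values with the router, and can block exploration when it does not. In their experiments the benefit of extra options came from redundancy, and it survived the removal of temporal extension. They viewed deliberation costs as a stopgap, and left open whether changing the termination objective can be shown to help.

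We answer this for the deliberation cost. Its benefit lies in estimation. A router that reselects at every step takes a maximum over noisy estimates $H$ times, and each maximum can turn noise into a mistake. While one option keeps running, the errors at successive steps largely cancel. A cost per switch lets the data choose the termination states and keeps this cancellation. All our results concern a given library of $K$ options, returns in $[0,1]$, and a tabular critic fitted to $n$ draws per state--option pair.

\textbf{A deliberation cost replaces the horizon by the number of switches.} Consider a finite-horizon MDP with independent data at each step. With a suitable cost, the learned policy is in expectation within
\begin{equation}\label{eq:rate}
\eps_k=\sqrt{\frac{k\ln(eKH/k)}{2(n-1)}}
\end{equation}
of every policy that switches at most $k$ times on average, for $1\le k\le H$. The switching states are unknown and may be any subset of the state space, yet the number of states does not appear. The cost can be chosen from the same data, without knowing $k$, at the price of a constant factor. No learner improves on $\min\{1,\eps_k\}$ by more than a constant factor, and none improves on its leading constant as $k/H\to0$ and $\eps_k\to0$.

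\textbf{Return-maximising termination pays for the whole horizon.} Without the cost, the worst-case loss has order $\min\{1,\sqrt{H\ln K/n}\}$, even when a single option is optimal at every state. The lower bound holds for every learner that treats the options at different states as unrelated actions. Such learners are minimax optimal over unrestricted MDPs \citep{azar2013,agarwal2020,li2024barrier}. On this instance their sample size is linear in $H$, while that of the deliberation cost is logarithmic.

\textbf{With loops, switches are multiplied by revisits.} In a discounted MDP, an agent that returns to a state meets the same estimation error again. Suppose the data at different pairs are independent, and no pair with a random outcome is executed more than $R$ times on average. With $H=1/(1-\gamma)$ and a suitable cost, the loss is then $\widetilde O(\sqrt{kR/n}+H/n)$. When $kR\le H$, no learner avoids the first term.

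\begin{table}[h]
\centering
\caption{\textbf{Worst-case draws per state--option pair for a small expected loss $\eps$.} Some optimal policy switches at most $k$ times on average. In the discounted column, revisits are bounded by $R$ and $kR\le H$. Flat learners are defined in Section~\ref{sec:flat}.}
\smallskip
\small
\begin{tabular}{lcc}
\toprule
Learner & Finite horizon & Discounted\\
\midrule
Any flat learner & $\Omega(H\ln K/\eps^2)$ & $\Omega(H\ln K/\eps^2)$\\
Deliberation cost & $O(k\ln(eKH/k)/\eps^2)$ & $\widetilde O(kR/\eps^2+H/\eps)$\\
Any learner & $\Omega(k\ln(eKH/k)/\eps^2)$ & $\Omega(kR\ln K/\eps^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}\label{sec:setup}

\paragraph{Options and switches.}
There are disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$, called layers, and a terminal layer $\mathcal S_{H+1}=\{\bot\}$. There are $K\ge2$ options. Running option $o$ for one step at $s\in\mathcal S_h$ gives an outcome $(r,s')\sim P(s,o)$ with $r\ge0$ and $s'\in\mathcal S_{h+1}$. The rewards along every feasible path sum to at most $1$. Per-step rewards in $[0,1]$ are covered by dividing by $H$.

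An episode starts at a fixed state $s_1$ with current option $o_0=1$. A policy $\pi$ chooses each $o_h$ from the history, so it specifies both termination and routing. Write $J(\pi)$ for its expected return and
\[
k(\pi)=\E_\pi\sum_{h=1}^H\ind\{o_h\ne o_{h-1}\}
\]
for its expected number of switches. Let $J^\star=\max_\pi J(\pi)$. The \emph{loss} of a learner with output $\hpi$ is $J^\star-\E J(\hpi)$, where the expectation is over the data and the learner's randomness. Switching costs never enter the loss.

\paragraph{Data.}
For each pair $(s,o)$ the learner receives $n\ge2$ independent draws $(r_i,s_i')$ from $P(s,o)$. This is the generative model. The finite-horizon upper bounds need the data in different layers to be independent, and they allow any dependence between pairs in one layer. In particular, $n$ draws per state and primitive action serve any number of options. To form the $i$th draw for $(s,o)$, sample an action from option $o$ and use the $i$th draw for that action.

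\paragraph{The deliberation rule.}
Fix a cost $\eta\ge0$. Starting from $\hU(\bot,\cdot)=0$, the critic computes
\begin{equation}\label{eq:critic}
\hQ(s,o)=\frac1n\sum_{i=1}^n\bigl[r_i+\hU(s_i',o)\bigr],\qquad
\hV(s)=\max_o\hQ(s,o),\qquad
\hU(s,c)=\max\bigl\{\hQ(s,c),\,\hV(s)-\eta\bigr\}.
\end{equation}
The current option $c$ terminates according to
\begin{equation}\label{eq:rule}
\beta(s,c)=\begin{cases}0,&\hQ(s,c)>\hV(s)-\eta,\\1,&\text{otherwise.}\end{cases}
\end{equation}
On termination the router picks a maximiser of $\hQ(s,\cdot)$. Ties are broken uniformly at random, once per state and independently across states. We write $\hpi(s,c)$ for the option that then runs, so that
\begin{equation}\label{eq:greedy}
\hU(s,c)=\hQ(s,o)-\eta\ind\{o\ne c\}\qquad\text{for }o=\hpi(s,c).
\end{equation}
This policy maximises estimated return minus $\eta$ per switch, which is the objective of \citet{harb2018} on the empirical model. At $\eta=0$, rule~\eqref{eq:rule} is the greedy interruption rule of \citet{liu2026} with consistent values, and it gives $\beta\equiv1$. As in their analysis, we study the rule that the termination gradient aims for.

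Throughout, $c_0$ and $C$ denote positive absolute constants.

\section{A deliberation cost replaces the horizon by the number of switches}

\subsection{What the cost guarantees}

For real $k\in[1,H]$, let $\eps_k$ be as in \eqref{eq:rate}, and put
\[
\lambda_k=4(n-1)\eps_k,\qquad \eta_k=\frac{\ln(KH/k)}{\lambda_k}.
\]
Appendix~\ref{app:upper} proves the next two theorems.

\begin{theorem}[Oracle inequality]\label{thm:upper}
In the setting of Section~\ref{sec:setup}, for every $\eta\ge0$, $\lambda>0$ and policy $\pi$,
\begin{equation}\label{eq:oracle}
\E J(\hpi)\ \ge\ J(\pi)-\eta\,k(\pi)-\frac H\lambda\ln\bigl(1+(K-1)e^{-\lambda\eta}\bigr)-\frac{\lambda}{8(n-1)}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] with $\eta=\eta_k$, we have $\E J(\hpi)\ge J(\pi)-\eps_k$ for every $\pi$ with $k(\pi)\le k$;
\item[(b)] with $\eta=0$, the loss is at most $\sqrt{H\ln K/(2(n-1))}$.
\end{enumerate}
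\end{theorem}

The parameter $\lambda$ belongs to the analysis only. The term $\eta\,k(\pi)$ pays for useful switches that the cost may suppress. The logarithmic term pays for switches caused by noise. It is the only term containing $H$, and it falls exponentially in $\lambda\eta$. The last term is the statistical error of a whole trajectory, paid once.

A union bound over termination sets would introduce the number of states, and we avoid it. We compare the critic with an exponential-utility value of the learned policy in the true MDP. H\"older's inequality shows that one empirical backup cannot increase the exponential moment of their difference. Only the choice of an option can increase it, by a factor of at most $1+(K-1)e^{-\lambda\eta}$.

The same argument makes the critic's own value a lower confidence bound, after a known correction. This is enough to choose the cost. For $j=1,\dots,H$, let $\hU_j$ and $\hpi_j$ be the critic and policy obtained with cost $\eta_j$, and put
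\[
L_j=\hU_j(s_1,1)-\frac{\eps_j}2-\frac{2j}{\lambda_j}.
\]

\begin{theorem}[Choosing the cost from the same data]\label{thm:adaptive}
In the setting of Section~\ref{sec:setup}, let $\hat\jmath$ maximise $L_j$. For every policy $\pi$,
\[
\E J(\hpi_{\hat\jmath})\ \ge\ J(\pi)-2\eps_j,\qquad j=\max\{1,\lceil k(\pi)\rceil\}.
\]
\end{theorem}

The comparator need not be optimal. The tuned agent competes with the best trade-off between return and switching that the library offers.

\subsection{No learner does better}

Let $\mathcal M(k)$ be the class of instances, with horizon $H$ and $K$ options, in which some policy with $k(\pi)\le k$ attains $J^\star$. Let $\mathcal R_k$ be the infimum over learners of the worst loss on $\mathcal M(k)$, when all draws are independent. A learner may know $k$ and may output a randomised, history-dependent policy. All lower bounds are proved in Appendix~\ref{app:lower}.

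\begin{theorem}[Minimax loss]\label{thm:minimax}
For all $H,K,n\ge2$ and $1\le k\le H$,
\[
c_0\min\{1,\eps_k\}\ \le\ \mathcal R_k\ \le\ \min\{1,\eps_k\}.
\]
Moreover, $\mathcal R_k/\eps_k\to1$ along every sequence of parameters with $k/H\to0$ and $\eps_k\to0$. The lower bounds use three states per layer.
\end{theorem}

In this limit, no other termination objective improves on a constant charge per switch in the worst case, even in the leading constant. The quantity $k\ln(eKH/k)$ is roughly the length of a message saying when the switches happen and which options they select. That length sets the sample complexity.

\section{Return-maximising termination pays for the whole horizon}\label{sec:flat}

Call a learner \emph{flat} if its expected return is unchanged when the option labels are permuted separately at each state. Every algorithm that treats options as anonymous actions and breaks ties symmetrically is flat. This includes rule~\eqref{eq:rule} at $\eta=0$, because $\hU(s,c)=\hV(s)$ then does not depend on $c$. Adding pessimism, bonuses or variance reduction to such an algorithm in a label-symmetric way leaves it flat.

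\begin{theorem}[Separation from flat learners]\label{thm:flat}
For all $H,K,n\ge2$ there is an instance, with independent draws and with one option optimal at every state, on which every flat learner has loss at least
\[
c_0\min\bigl\{1,\sqrt{H\ln K/n}\bigr\}.
\]
On the same instance the deliberation rule with cost $\eta_1$ has loss at most $\sqrt{\ln(eKH)/(2(n-1))}$.
\end{theorem}

Together with Theorem~\ref{thm:upper}(b), this determines the worst-case loss of return-maximising termination up to a constant. That loss has the same order on $\mathcal M(1)$ as on the class of all instances. The rule gains nothing in the worst case from having good options.

Committing for a prescribed duration is no substitute. Take a chain of states and a termination function fixed in advance, with $\beta(s,c)\le1-\delta$ at some state $s$ after the first. Consider the instance that pays $1$ only for running $c$ up to $s$ and a different option at $s$. It needs at most two switches, and the fixed rule loses at least $\delta$ for every $n$. The deliberation rule can stop anywhere, provided the data support stopping there.

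\section{With loops, switches are multiplied by revisits}\label{sec:loops}

Option-critic is usually run on a stationary discounted task. Let there now be a single set of $S$ states, a discount $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Rewards are nonnegative, and their discounted sum along every feasible path is at most $1$. Both $J(\pi)$ and $k(\pi)$ become discounted sums. The critic is the fixed point of \eqref{eq:critic} with $\gamma\hU(s_i',o)$ in place of $\hU(s_i',o)$. Each pair has one set of $n\ge2$ draws, reused at every visit. Draws at different pairs are independent.

For a deterministic stationary policy $\pi(s,c)$ and a pair $(s,o)$, start by executing $o$ at $s$ and then follow $\pi$. Let $R_{s,o}(\pi)\in[1,H]$ be the expected discounted number of executions of $(s,o)$, counting the first. The \emph{revisit number} $R(\pi)$ is the maximum of $R_{s,o}(\pi)$ over pairs whose outcome is random, or $1$ if there are none.

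\begin{theorem}[Discounted oracle inequality]\label{thm:discounted}
In this setting, let $\iota=\ln(SKHn)$. For every $\eta\ge0$, $\lambda>0$ and policy $\pi$,
\[
\E J(\hpi)\ \ge\ J(\pi)-\eta\,k(\pi)-\frac H\lambda\ln\bigl(1+(K-1)e^{-\lambda\eta}\bigr)-\frac{16\lambda\,\E R(\hpi)}{n}-\frac{CH\iota}{n}.
\]
Suppose further that every deterministic stationary policy has revisit number at most $R$, and that $J^\star$ is attained with $k(\pi)\le k$, where $1\le k\le H$. Take $\lambda=\sqrt{nk\ln(eKH/k)/R}$ and $\eta=\ln(KH/k)/\lambda$. Then the loss is at most
\[
17\sqrt{\frac{kR\ln(eKH/k)}{n}}+\frac{CH\iota}{n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:discounted}. The first inequality involves only the revisits of the learned policy. The next result shows that the product $kR$ cannot be avoided.

\begin{theorem}[Discounted lower bounds]\label{thm:disclower}
Let $k,R\ge1$ and $kR\le H$. Every learner has loss at least $c_0\min\{1,\sqrt{kR\ln K/n}\}$ on some instance that satisfies the further assumptions of Theorem~\ref{thm:discounted}. There is also an instance that satisfies them with $k=R=1$ and on which every flat learner has loss at least $c_0\min\{1,\sqrt{H\ln K/n}\}$.
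\end{theorem}

Up to logarithms, then, the deliberation rule is minimax optimal once $n\ge H^2/(kR)$. Its worst-case loss improves on that of every flat learner when $kR\ll H\ll n$.

\section{What redundant coverage contributes}

Return to the finite horizon, with deterministic options over a set of primitive actions. Following \citet{liu2026}, call an option \emph{necrotic} at $s$ if its action there is not optimal, and \emph{viable} otherwise. They found that performance follows the chance that all options are necrotic in the same state. Theorem~\ref{thm:upper} adds a second quantity, which is how long one option stays viable.

\begin{corollary}[Coverage and switching]\label{cor:necrosis}
Let the options be random, with their actions independent across layers and independent of the draws for the primitive actions. Suppose that at each state the options are necrotic independently, each with probability at most $q$. Let $J^{\mathrm{opt}}$ be the optimal return over primitive policies, all of whose returns lie in $[0,1]$. With $k=\max\{1,qH\}$ and cost $\eta_k$,
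\[
J^{\mathrm{opt}}-\E J(\hpi)\ \le\ Hq^K+\eps_k .
\]
\end{corollary}

When $qH\ge1$, the second term equals $\sqrt{qH\ln(eK/q)/(2(n-1))}$. Adding options shrinks the first term and slowly increases the second. The deliberation cost replaces $H$ by $qH$ in the second term, up to the logarithm, which matters only when $q$ is small. At the necrosis rate of about $0.6$ reported by \citet{liu2026}, the bound offers no improvement in order. Their agents lie outside our model, so this is consistent with their findings but does not explain them.

\section{Related work}

\paragraph{Termination objectives.}
The deliberation cost is due to \citet{harb2018}, who interpret it as a margin that a rival option must clear. \citet{mann2014trio} regularise interruption by duration, \citet{harutyunyan2019} train termination for predictability, and \citet{ammoura2026} set the cost from the value gap between options. To our knowledge, no minimax sample complexity guarantee was known for any of these rules. Our results do not contradict the regret lower bound of \citet{liu2026}. A positive margin still blocks exploration in their counterexample, whereas our data already cover every pair.

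\paragraph{When temporal abstraction helps.}
\citet{mann2014options}, \citet{fruit2017} and \citet{drappo2024} obtain benefits from options whose termination conditions are given. \citet{metelli2020} study repeating an action for a fixed number of steps. \citet{li2024skills} relate the usefulness of skills to the compressibility of solutions in deterministic sparse-reward tasks. We allow stochastic dynamics and learn the termination states.

\paragraph{Learning with a generative model.}
In our normalisation the minimax sample size without structure is $\widetilde\Theta(H/\eps^2)$ per pair \citep{azar2013,agarwal2020,li2024barrier}. Evaluating one fixed policy in a layered MDP is cheaper by a factor of $H$ \citep{yin2020}. Theorem~\ref{thm:minimax} gives the rate between these two extremes. Appendix~\ref{app:discounted} uses the total-variance argument of \citet{azar2013} and the leave-one-out idea of \citet{agarwal2020}. \citet{jiang2015} show that a shortened planning horizon can also act as a regulariser.

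\paragraph{Switching penalties elsewhere.}
The complexity $k\ln(eKH/k)$, and the reference policy that rarely switches, come from tracking the best expert \citep{herbster1998}. Penalties per change are also classical in change-point estimation \citep{yao1988}. In those problems the choices do not alter which states are reached. The change of measure in Appendix~\ref{app:discounted} is the PAC-Bayes argument \citep{catoni2007}, which \citet{fard2010} brought to reinforcement learning. Theorem~\ref{thm:adaptive} follows penalised model selection \citep{barron1999}, and Lemma~\ref{lem:needle} is a converse in the style of \citet{arimoto1973}.

\section{Discussion}

With exact values, terminating at every step loses nothing, so a charge for switching can only reduce the optimal return. With estimated values, each opportunity to switch is also an opportunity to follow noise. For a given library and uniform data in a layered MDP, the deliberation cost balances these two effects at the minimax rate. In the worst case over such instances, options reduce the order of the sample complexity when $k\ln(eKH/k)$ is much smaller than $H\ln K$. The termination objective decides whether that reduction is obtained.

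\paragraph{Limitations.}
We assume uniform coverage and prove nothing about online regret. We analyse the exact solution of the empirical objective, and not the stochastic gradient updates of option-critic. The library is given. It may be exponentially large in the finite-horizon results, but if it contains every deterministic Markov policy then $\ln K$ grows with the number of states and the gain disappears. In the discounted case $R$ can be as large as $H$, and we do not know whether the term $H\iota/n$ is necessary.

\paragraph{Future work.}
One question is whether the termination gradient with a deliberation cost attains the rate $\eps_k$ from a stream of data. Another is whether the cancellation of errors survives in a critic with function approximation. The question of \citet{liu2026} also remains open for predictability-based termination.

\appendix

\section{Finite-horizon upper bounds}\label{app:upper}

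When a pair $(s,o)$ is understood, $P[f]$ denotes the mean of $f(r,s')$ under $P(s,o)$. Let $Q$ and $U$ solve \eqref{eq:critic} with $P$ in place of the empirical average. These are the Bellman equations for the augmented state $(s,c)$ with a charge of $\eta$ per switch. Hence
\begin{equation}\label{eq:pen}
U(s_1,1)=\max_\pi\{J(\pi)-\eta\,k(\pi)\}.
\end{equation}
Put $Z=1+(K-1)e^{-\lambda\eta}$. We count the tie-breaking randomness at a state as part of the data of its layer.

\subsection{Two bounds on the critic}

\begin{lemma}[The critic is not too low]\label{lem:low}
$\E\hU(s,c)\ge U(s,c)$ for all $(s,c)$.
\end{lemma}

\begin{proof}
We use backward induction, starting from equality at $\bot$. The draws at $(s,o)$ are independent of $\hU$ on the next layer. Therefore
\[
\E\hQ(s,o)=P[r+\E\hU(s',o)]\ge Q(s,o).
\]
Now $\hU(s,c)=\max_o\{\hQ(s,o)-\eta\ind\{o\neq c\}\}$, and the mean of a maximum is at least the maximum of the means.
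\end{proof}

\begin{lemma}[The critic is not too high]\label{lem:high}
For every $\lambda>0$,
\[
\E\exp\Bigl(\lambda\bigl[\hU(s_1,1)-J(\hpi)\bigr]\Bigr)\ \le\ Z^H\exp\Bigl(\frac{\lambda^2}{8(n-1)}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\theta=\lambda/(n-1)$. Define $\Psi(\bot,\cdot)=0$ and, backwards through the layers,
\[
\Phi(s,o)=\frac1\theta\ln P\bigl[e^{\theta(r+\Psi(s',o))}\bigr],\qquad \Psi(s,c)=\Phi\bigl(s,\hpi(s,c)\bigr).
\]
Then $e^{\theta\Psi(s,c)}$ is the mean of $e^{\theta\cdot\text{return}}$ when $\hpi$ runs from $(s,c)$ in the true MDP. Let $G=\hU-\Psi$.

Fix $s\in\mathcal S_h$ and an option $o$. Let $\mathcal F$ be generated by the data of the layers after $h$. The number $\Phi(s,o)$ is $\mathcal F$-measurable, as are $\hU$, $\Psi$ and $G$ on layer $h+1$. The $n$ draws at $(s,o)$ are independent of each other and of $\mathcal F$. Since $\lambda/n=\theta(n-1)/n$, H\"older's inequality with exponents $n$ and $n/(n-1)$ gives
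\begin{align*}
\E\bigl[e^{\lambda\hQ(s,o)}\bigm|\mathcal F\bigr]
&=\Bigl(P\Bigl[\bigl(e^{\lambda G(s',o)}\bigr)^{1/n}\bigl(e^{\theta(r+\Psi(s',o))}\bigr)^{(n-1)/n}\Bigr]\Bigr)^n\\
&\le P\bigl[e^{\lambda G(s',o)}\bigr]\,\Bigl(P\bigl[e^{\theta(r+\Psi(s',o))}\bigr]\Bigr)^{n-1}\\
&=P\bigl[e^{\lambda G(s',o)}\bigr]\,e^{\lambda\Phi(s,o)}.
\end{align*}
Let $m_h$ be the maximum of $\E e^{\lambda G(s,c)}$ over $s\in\mathcal S_h$ and $c$. Dividing by $e^{\lambda\Phi(s,o)}$ and taking expectations gives
\[
\E e^{\lambda(\hQ(s,o)-\Phi(s,o))}\le m_{h+1}.
\]
By \eqref{eq:greedy}, $e^{\lambda G(s,c)}$ equals one of the terms of the sum
\[
\sum_o e^{-\lambda\eta\ind\{o\ne c\}}\,e^{\lambda(\hQ(s,o)-\Phi(s,o))}.
\]
All terms are positive, so $m_h\le Zm_{h+1}$. Since $m_{H+1}=1$, we obtain $m_1\le Z^H$.

The return lies in $[0,1]$, so Hoeffding's lemma gives $\Psi(s_1,1)\le J(\hpi)+\theta/8$ for every value of the data. Thus $\hU(s_1,1)-J(\hpi)\le G(s_1,1)+\theta/8$, and the claim follows.
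\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Jensen's inequality and Lemma~\ref{lem:high} give
\[
\E J(\hpi)\ge\E\hU(s_1,1)-\frac H\lambda\ln Z-\frac{\lambda}{8(n-1)}.
\]
Lemma~\ref{lem:low} and \eqref{eq:pen} then give \eqref{eq:oracle}.

For (a), take $\lambda=\lambda_k$ and $\eta=\eta_k$. Then $e^{-\lambda\eta}=k/(KH)$, and the definitions give
\begin{equation}\label{eq:tuning}
H\ln Z\le k,\qquad \frac{k\ln(eKH/k)}{\lambda_k}=\frac{\lambda_k}{8(n-1)}=\frac{\eps_k}2 .
\end{equation}
When $k(\pi)\le k$, the three subtracted terms in \eqref{eq:oracle} therefore sum to at most $\eps_k$.

For (b), we have $Z=K$. Take $\lambda=\sqrt{8(n-1)H\ln K}$ and an optimal $\pi$.\qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Lemma~\ref{lem:high} and \eqref{eq:tuning} give $\E e^{\lambda_j(L_j-J(\hpi_j))}\le e^{-j}$. For all real $z$ we have $z^+\le e^{\lambda z}/\lambda$. Both $\eps_j$ and $\lambda_j$ increase with $j$ on $[1,H]$. Hence
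\[
\E\bigl[L_{\hat\jmath}-J(\hpi_{\hat\jmath})\bigr]
\le\sum_{j=1}^H\E\bigl(L_j-J(\hpi_j)\bigr)^+
\le\frac1{\lambda_1}\sum_{j\ge1}e^{-j}
\le\frac1{\lambda_1}\le\frac{\eps_1}2 .
\]
Now fix $\pi$ and let $j=\max\{1,\lceil k(\pi)\rceil\}$. By Lemma~\ref{lem:low}, \eqref{eq:pen} and \eqref{eq:tuning},
\[
\E L_{\hat\jmath}\ge\E L_j\ge J(\pi)-\frac{j\ln(KH/j)+2j}{\lambda_j}-\frac{\eps_j}2\ge J(\pi)-\frac{3\eps_j}2 .
\]
Combining the two displays proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:necrosis}}

Let $\pi$ keep its option while that option is viable. Otherwise let it switch to the viable option with the lowest index, if there is one. The pair $(s_h,o_{h-1})$ depends on the library only through earlier layers, so it is independent of the options' actions in layer $h$. At each step, $\pi$ therefore switches with probability at most $q$. It takes a suboptimal action with probability at most $q^K$.

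The suboptimality of a policy is the expected sum of the optimality gaps of its actions, and each gap is at most $1$. Averaged over the library, we thus have $k(\pi)\le qH$ and $J^{\mathrm{opt}}-J(\pi)\le Hq^K$. Apply \eqref{eq:oracle} conditionally on the library with $\lambda=\lambda_k$, average, and use \eqref{eq:tuning}.\qed

\section{Lower bounds}\label{app:lower}

\subsection{Finding a marked lottery}

A \emph{lottery} is a pair $(s,o)$ that \emph{settles} with probability $p$. When it settles, it pays a Bernoulli reward and sends the agent to a dead state, from which no further reward is possible. Otherwise it pays $0$. The Bernoulli mean is $1/2$ for an unmarked lottery and $(1+x)/2$ for a marked one, where $0<x<1$. Marking changes nothing else.

\begin{lemma}\label{lem:needle}
One of $M\ge2$ lotteries is marked uniformly at random. A learner sees $n$ independent draws from each, together with independent data whose law does not depend on the mark. For every $a\in(1,2]$, any randomised guess finds the mark with probability at most
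\begin{equation}\label{eq:needle}
\exp\Bigl\{(a-1)\Bigl[\frac{npx^2}{2(1-x)}-\frac{\ln M}{a}\Bigr]\Bigr\}.
\end{equation}
In particular, this probability is at most $2^{-1/4}$ when
\begin{equation}\label{eq:x}
x=\tfrac12\min\bigl\{1,\sqrt{\ln M/(np)}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\E_0$ denote expectation when no lottery is marked. Let $\Lambda_i$ be the likelihood ratio for mark $i$, and let $g_i$ be the probability of guessing $i$ given the data. We have $0\le g_i\le1$ and $\sum_ig_i\le1$. H\"older's inequality therefore bounds the success probability by
\[
\frac1M\sum_i\E_0[\Lambda_ig_i]\le\bigl(\E_0\Lambda_1^a\bigr)^{1/a}M^{-(a-1)/a}.
\]
For $|y|\le x$, the second derivative of $(1+y)^a$ is at most $a(a-1)/(1-x)$. Taylor's theorem gives
\[
\E_0\Lambda_1^a=\Bigl(1-p+p\,\frac{(1+x)^a+(1-x)^a}2\Bigr)^n\le\exp\Bigl(\frac{np\,a(a-1)x^2}{2(1-x)}\Bigr).
\]
This proves \eqref{eq:needle}. With $a=2$ and $x$ as in \eqref{eq:x}, the bound is at most $M^{-1/4}$.
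\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The upper bound is Theorem~\ref{thm:upper}(a), together with the fact that every loss is at most $1$.

\paragraph{The instances.}
Let $p=1/k$. Use the first $B\ell\le H$ layers for $B$ blocks of $\ell$ layers each. Every layer has a corridor state, a waiting state and a dead state. Each block is entered at its first corridor state, and $s_1$ is the entrance to the first block.

Split the options into two sets $O_0$ and $O_1$, each of size at least $\lfloor K/2\rfloor$, with $1\in O_1$. In block $j$, call the options in $O_{j\bmod2}$ \emph{walkers}. At a corridor state, a walker moves to the next corridor state with reward $0$, and every other option is a lottery. At the last corridor state of the block, the walkers are lotteries too. If a lottery does not settle, the agent passes through waiting states to the entrance of the next block, whatever options it runs. After block $B$ there is no reward.

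In each block, fix $M=\ell\lfloor K/2\rfloor$ lotteries whose options are not walkers. Mark one of them uniformly at random, independently across blocks.

Every policy reaches block $j$ with probability $(1-p)^{j-1}$ and plays exactly one lottery there. It is therefore optimal to play the marked lottery in each block. This takes one switch per block reached, because the marked option is a walker in the next block. The expected number of switches is at most $1/p=k$, so every instance lies in $\mathcal M(k)$.

\paragraph{The loss.}
Condition on reaching block $j$. The history before its lottery is played carries no information about the marks beyond the data. The choice of lottery is thus a randomised guess based on the data. Condition also on the marks in the other blocks, and apply Lemma~\ref{lem:needle}. If $\alpha$ bounds the success probability in that lemma, the loss averaged over the marks is at least
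\begin{equation}\label{eq:loss}
\frac x2(1-\alpha)\sum_{j=1}^Bp(1-p)^{j-1}\ \ge\ \frac x2(1-\alpha)\bigl(1-e^{-B/k}\bigr).
\end{equation}
Some choice of marks gives at least this loss.

\paragraph{All parameter values.}
Take $B=\max\{1,\lfloor k/2\rfloor\}$ and $\ell=\lfloor H/B\rfloor$. Then $k/4\le B\le k$ and $\ell\ge\max\{2,H/(2k)\}$. It follows that $M\ge\max\{2,KH/(6k)\}$, and hence $eKH/k\le6eM\le M^6$. With $x$ as in \eqref{eq:x}, the bound \eqref{eq:loss} is at least $c_0\min\{1,\eps_k\}$.

\paragraph{The leading constant.}
Suppose $k/H\to0$ and $\eps_k\to0$, so that $n\to\infty$. Fix $\delta\in(0,1)$ and take
\[
a=1+\delta,\qquad B=\lceil k/\delta\rceil,\qquad \ell=\lfloor H/B\rfloor,\qquad x^2=\frac{2(1-\delta)\,k\ln M}{an}.
\]
Then $\ln M\sim\ln(eKH/k)\to\infty$ and $x\to0$. The exponent in \eqref{eq:needle} equals
\[
\frac{\delta\ln M}{a}\Bigl[\frac{1-\delta}{1-x}-1\Bigr],
\]
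which tends to $-\infty$. We may therefore take $\alpha\to0$ in \eqref{eq:loss}, which gives
\[
\liminf\frac{\mathcal R_k}{\eps_k}\ \ge\ \sqrt{\frac{1-\delta}{1+\delta}}\,\bigl(1-e^{-1/\delta}\bigr).
\]
Let $\delta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:flat}}

Take a chain of $H$ states. At each state every option is a lottery with $p=1/H$, which moves to the next state if it does not settle. Mark one option at each state, uniformly and independently. Take $x$ from \eqref{eq:x} with $M=K$. The argument for \eqref{eq:loss} shows that every learner has average loss at least
\[
\tfrac x2\bigl(1-2^{-1/4}\bigr)\bigl(1-e^{-1}\bigr).
\]
Any two markings differ by a permutation of the labels at each state. A flat learner therefore has the same loss on all of them. This includes each marking that selects the same option at every state. Such an instance lies in $\mathcal M(1)$, and Theorem~\ref{thm:upper}(a) gives the second claim.\qed

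\subsection{Proof of Theorem~\ref{thm:disclower}}

Put $p=1/(kR)\ge1/H$ and take a chain of $T=\lceil H\rceil$ states. At each state every option is a lottery. It settles with probability $p$, moves on with probability $1/R-p$, and stays with probability $1-1/R$. Moving on from the last state leads to the dead state. Mark one option at each state, uniformly and independently, and take $x$ from \eqref{eq:x} with $M=K$.

Under any policy, the expected number of visits to a chain state is at most $R$. The optimal policy runs the marked option, so it switches at most once per chain state reached. It reaches the $j$th state with probability $(1-1/k)^{j-1}$. Hence $k(\pi)\le k$.

The law of the sequence of states depends on neither the policy nor the marks. For $t<T$, the agent is still in the chain after $t$ steps with probability $(1-p)^t$. Given such a sequence of states, its next option is a randomised guess based on the data. By Lemma~\ref{lem:needle}, the average loss is at least
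\[
\frac x2\bigl(1-2^{-1/4}\bigr)\,p\sum_{t=0}^{T-1}\bigl(\gamma(1-p)\bigr)^t\ \ge\ \frac x4\bigl(1-2^{-1/4}\bigr)\bigl(1-e^{-1}\bigr).
\]
Here we used $\gamma^T\le e^{-1}$ and $1-\gamma(1-p)\le2p$. This proves the first claim.

For the second, use this construction with $R=1$ and $k=H$. A flat learner has the same loss on the marking that selects one option everywhere. That instance needs at most one switch, and its revisit number is $1$.\qed

\section{Proof of Theorem~\ref{thm:discounted}}\label{app:discounted}

\subsection{Decomposing the error}

Let $Q,U$ be the fixed point of the discounted equations for the true model, and let $\pi^\circ$ be a fixed greedy policy for them. Equation~\eqref{eq:pen} still holds. The functions $Q,U,\hQ,\hU$ take values in $[0,1]$, because never switching is allowed and every empirical path is feasible. For the same reasons, $r+\gamma U(s',o)\in[0,1]$ for every feasible outcome.

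Let $\hP$ denote the empirical average at a pair, and put $\Delta=\hU-U$. At each pair $(s,o)$ define
\begin{align*}
\xi&=(\hP-P)[r+\gamma U(s',o)],& \sigma^2&=\Var_P[r+\gamma U(s',o)],\\
\zeta&=(\hP-P)[\gamma\Delta(s',o)],& w&=\Var_P[\gamma\Delta(s',o)].
\end{align*}
Define the gaps
\[
g=U(s,c)-Q(s,o)+\eta\ind\{o\ne c\},\qquad \hat g=\hU(s,c)-\hQ(s,o)+\eta\ind\{o\ne c\}.
\]
Both are nonnegative. The first vanishes under $\pi^\circ$ and the second under $\hpi$. Abbreviate $P[\Delta(s',o)]$ to $P\Delta$. Since $\hQ-Q=\xi+\zeta+\gamma P\Delta$, we have for all $s,c,o$
\begin{equation}\label{eq:bellman}
\Delta(s,c)-\gamma P\Delta=\xi+\zeta+\hat g-g .
\end{equation}

For a policy $\pi$ and a starting point $y=(s,c)$, write $\av f_{\pi,y}$ for the expected discounted sum of $f$ along a trajectory in the true MDP. The data are held fixed in this expectation, and $\av1=H$. Summing \eqref{eq:bellman} along a trajectory gives
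\begin{equation}\label{eq:sim}
\Delta(y)=\av{\xi+\zeta-g}_{\hpi,y}=\av{\xi+\zeta+\hat g}_{\pi^\circ,y}.
\end{equation}
When $y$ is omitted, it is $(s_1,1)$. Telescoping $U$ gives $\av g_{\hpi}=U(s_1,1)-J(\hpi)+\eta\,k(\hpi)$. With \eqref{eq:sim}, this yields
\begin{equation}\label{eq:decomp}
U(s_1,1)-J(\hpi)\ \le\ \bigl[\av\xi_{\hpi}-\eta\,k(\hpi)\bigr]-\av\xi_{\pi^\circ}+\av{|\zeta|}_{\hpi}+\av{|\zeta|}_{\pi^\circ}.
\end{equation}
The term $\av\xi_{\pi^\circ}$ has mean zero, because $\pi^\circ$ does not depend on the data.

Put $b=H\iota/n$. We may assume that $b$ is below a small absolute constant. Otherwise the theorem holds for large $C$, since $J(\pi)\le1$ and $J(\hpi)\ge0$.

\subsection{The second-order terms}

\begin{lemma}\label{lem:second}
With probability at least $1-1/(nH^2)$, both $\pi=\hpi$ and $\pi=\pi^\circ$ satisfy
\[
\av{|\zeta|}_\pi\le Cb\qquad\text{and}\qquad\av{\sigma^2+|\xi|}_\pi\le7 .
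\]
\end{lemma}

\begin{proof}
\emph{Concentration.} Fix $(s,o)$. For $u\in[0,1]$, replace the empirical equation at this pair by $\hQ(s,o)=u$. Let $\hQ^u,\hU^u$ be the resulting fixed point. It is independent of the draws at $(s,o)$, and it equals the original one when $u=\hQ(s,o)$. The equations give
\[
\|\hQ^u-\hQ^{u'}\|_\infty\le\max\bigl\{|u-u'|,\ \gamma\|\hQ^u-\hQ^{u'}\|_\infty\bigr\},
\]
so $\|\hU^u-\hU^{u'}\|_\infty\le|u-u'|$.

Clip each $\hU^u$ to $[0,1]$. Apply Bernstein's inequality to $r+\gamma U(s',o)$, and to $\gamma(\hU^u-U)(s',o)$ for each $u\in\{0,1/n,\dots,1\}$. Take a union bound over $u$ and over all pairs. One of the functions $\hU^u$ is within $1/n$ of $\hU$. Passing to it changes $\zeta$ by at most $2/n$ and $\sqrt w$ by at most $1/n$. Thus, with the stated probability, every pair satisfies
\begin{equation}\label{eq:bernstein}
|\xi|\le C\bigl(\sqrt{\sigma^2\iota/n}+\iota/n\bigr),\qquad |\zeta|\le C\bigl(\sqrt{w\iota/n}+\iota/n\bigr).
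\end{equation}

\emph{Total variance.} Let $\mathcal E$ be the maximum of $\av{|\xi|+|\zeta|}_{\pi,y}$ over all $y$ and $\pi\in\{\hpi,\pi^\circ\}$. By \eqref{eq:sim}, $\|\Delta\|_\infty\le\mathcal E$. It follows from \eqref{eq:sim} that $\av{g+\hat g}\le2\mathcal E$, for either policy and every start.

For any bounded function $f(s,c)$, shifting time by one step gives $\av{\gamma^2P[f^2]}\le\av{f^2}$. Taking $f=\Delta$ and using \eqref{eq:bellman},
\[
\av w\le\av{\Delta^2-(\gamma P\Delta)^2}\le2\mathcal E\,\av{|\Delta-\gamma P\Delta|}\le6\mathcal E^2 .
\]
Next, $(r+\gamma U)^2\le\gamma^2U^2+2r$ and $\av r\le1$. Also $U(s,c)-Q(s,o)\le g$. Taking $f=U$,
\[
\av{\sigma^2}\le2+\av{U(s,c)^2-Q(s,o)^2}\le2+2\av g\le2+4\mathcal E .
\]

\emph{Conclusion.} By \eqref{eq:bernstein} and Cauchy--Schwarz,
\[
\av{|\xi|}\le C\bigl(\sqrt{b(2+4\mathcal E)}+b\bigr),\qquad \av{|\zeta|}\le C\bigl(\sqrt{6b}\,\mathcal E+b\bigr).
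\]
Hence $\mathcal E\le C'\sqrt b\,(1+\mathcal E)$ for an absolute constant $C'$. When $C'\sqrt b\le1/2$, this gives $\mathcal E\le2C'\sqrt b\le1$. Substituting this bound proves both claims, after enlarging $C$.
\end{proof}

We always have $\av{|\zeta|}\le2H$, $\av{\sigma^2+|\xi|}\le2H$ and $1\le R(\hpi)\le H$. Lemma~\ref{lem:second} therefore implies, with a larger $C$,
\begin{equation}\label{eq:means}
\E\bigl[\av{|\zeta|}_{\hpi}+\av{|\zeta|}_{\pi^\circ}\bigr]\le Cb,\qquad
\E\bigl[R(\hpi)\av{\sigma^2+|\xi|}_{\hpi}\bigr]\le8\,\E R(\hpi).
\end{equation}

\subsection{The first-order term}

Represent discounting by stopping the trajectory after each step with probability $1-\gamma$. Let $\omega$ be the resulting finite sequence of state--option pairs. Write $T$ for its length, $m$ for its number of switches, and $v=v_\omega(s,o)$ for its number of executions of $(s,o)$. Define
\[
F(\omega)=\sum_{s,o}\Bigl[v\,\xi-\frac\lambda n\,v^2\bigl(\sigma^2+|\xi|\bigr)\Bigr].
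\]

We claim that $\E e^{\lambda F(\omega)}\le1$ for each fixed $\omega$. The summands are independent, so it suffices to consider one pair. If $\lambda v>n$, its summand is nonpositive. If $\lambda v\le n$, apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to each of the $n$ centred draws. This gives $\E e^{\lambda v\xi}\le e^{\lambda^2v^2\sigma^2/n}$, which proves the claim.

Let $Z=1+(K-1)e^{-\lambda\eta}$. Let $\mu$ be the policy that keeps its option with probability $1/Z$ and moves to each other option with probability $e^{-\lambda\eta}/Z$. Given the data, $\hpi$ is deterministic. On paths that it can produce, the likelihood ratio of $\mu$ to $\hpi$ is $Z^{-T}e^{-\lambda\eta m}$. Jensen's inequality gives
\[
\E_{\omega\sim\hpi}\bigl[\lambda F-T\ln Z-\lambda\eta m\bigr]
\le\ln\E_{\omega\sim\hpi}\bigl[e^{\lambda F}Z^{-T}e^{-\lambda\eta m}\bigr]
\le\ln\E_{\omega\sim\mu}e^{\lambda F}.
\]
The policy $\mu$ does not depend on the data. By Jensen's inequality and the claim, the mean of the right side over the data is at most $0$.

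Under $\hpi$, the means of $T$, $m$ and $\sum v\xi$ are $H$, $k(\hpi)$ and $\av\xi_{\hpi}$. After an execution of $(s,o)$, the future depends only on that pair. Conditionally on being positive, $v$ is therefore geometric with mean $R_{s,o}(\hpi)$. It follows that
\[
\E_{\omega\sim\hpi}[v^2]=\bigl(2R_{s,o}(\hpi)-1\bigr)\,\E_{\omega\sim\hpi}[v].
\]
Pairs with deterministic outcomes have $\sigma=\xi=0$ and contribute nothing. Combining these facts with \eqref{eq:means},
\[
\E\bigl[\av\xi_{\hpi}-\eta\,k(\hpi)\bigr]
\le\frac H\lambda\ln Z+\frac{2\lambda}n\,\E\bigl[R(\hpi)\av{\sigma^2+|\xi|}_{\hpi}\bigr]
\le\frac H\lambda\ln Z+\frac{16\lambda\,\E R(\hpi)}n .
\]

Take expectations in \eqref{eq:decomp}, and use this bound, \eqref{eq:means} and \eqref{eq:pen}. This proves the first inequality of the theorem.

With the stated $\lambda$ and $\eta$, we have $H\ln Z\le k$. The terms other than $CH\iota/n$ then sum to at most
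\[
\frac{k\ln(eKH/k)}\lambda+\frac{16\lambda R}n=17\sqrt{\frac{kR\ln(eKH/k)}n}.
\]
This proves the second.\qed

\end{document}
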